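# Training Finds the Kernel: Function Encoders Match the Best Kernel Method with a Near-Minimal Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

A function encoder replaces a kernel by $n$ learned basis functions and solves each new task by ridge regression. Its existing finite-sample guarantees begin after the basis is fixed. They say neither how large the basis must be nor whether training finds a good one. We answer both questions for encoders trained with a log-determinant penalty.

Let $d\ge1$ be the effective dimension of the best kernel for the task distribution. We prove that progressive training with a decreasing ridge parameter selects $\tilde O(d/\varepsilon)$ basis functions and comes within a factor $1+\varepsilon$ of the best kernel method in softly truncated squared error. Any optimizer that descends to approximate second-order stationary points may be used. The result holds for every input distribution and every bounded task distribution, from polynomially many tasks, provided the last hidden layer can approximate the tasks. It needs no incoherence, eigengap or task diversity condition. We also show that order $d/\varepsilon$ basis functions are necessary in the worst case. Without the decreasing ridge schedule, training can stop at arbitrarily poor local minima even when all tasks are constant functions.

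## 1 Introduction

A kernel method is only as good as its kernel, and its prediction cost grows with the sample. Function encoders address both problems by learning a finite basis from many related tasks (Ingebrand et al., 2025). The price is a nonconvex training problem and an unknown basis size. A basis may fail because it is too small, or because training stopped in the wrong place.

Low et al. (2025) observed that a function encoder defines a kernel, and they bounded the generalization gap for a fixed basis. They identified the number of basis functions as a central question, proposed two PCA-guided rules for choosing it, and left a non-heuristic criterion open. Their work suggests a stronger question: *does training produce a small basis that predicts as well as the best possible kernel?*

We show that it does, for a suitable penalty and schedule. The reason is that the tasks themselves supply descent directions. Add a small multiple of a random task to one basis function, and average the curvature of the loss over the task and over the $n$ basis functions. At a stationary point, the negative part of this average measures the distance to the best kernel. The positive part is small unless the encoder already uses a constant fraction of its $n$ degrees of freedom. Lowering the ridge parameter gradually prevents that from happening.

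There are three contributions. (1) Every stationary encoder with enough spare degrees of freedom is within a factor $1+O(d/n)$ of the best kernel (Theorem 1). (2) A progressive algorithm chooses $n$ from the training loss and always ends at such an encoder (Theorem 2). (3) The rate $d/n$ cannot be improved in general, and the condition on degrees of freedom cannot be dropped (Theorems 3 and 4).

## 2 Related Work

**Function encoders and meta-learning:** Learning features through a ridge solver also appears in Bertinetto et al. (2019). Du et al. (2021) analyze global minimizers of multi-task objectives. Optimization guarantees are known for shared linear representations under isotropic, light-tailed inputs and task diversity conditions (Tripuraneni et al., 2021; Collins et al., 2022; Yüksel et al., 2024). Here the input law is arbitrary, the tasks need not lie in a low-dimensional space, and the benchmark is the best kernel of any rank.

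**Kernel approximation:** When the kernel is known, a number of sampled features close to its effective dimension preserves the order of its risk (Bach, 2013; Avron et al., 2017; Rudi & Rosasco, 2017). Finer risk formulas hold under Gaussian or concentration assumptions (Jacot et al., 2020; Defilippis et al., 2024). These works explain why small bases exist. Our theorems concern the bases that local optimization finds when the kernel is unknown.

**Marginal likelihood:** At its final ridge value, our objective is the Gaussian marginal likelihood. It is used in probabilistic PCA (Tipping & Bishop, 1999), sparse functional PCA (James et al., 2000) and deep kernel transfer (Patacchiola et al., 2020). Decreasing a smoothing parameter is also standard in log-determinant rank minimization (Mohan & Fazel, 2012). We claim neither idea. Our analysis of the schedule uses a Gaussian case of the relation between relative entropy and mismatched estimation (Verdú, 2010).

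**Low-rank landscapes:** Spurious minima can be excluded or controlled under incoherence-type conditions (Ge et al., 2016; Chen & Li, 2019), and for heteroscedastic PCA with fully observed vectors (Wang et al., 2026). For smooth, strongly convex losses, Zhang (2022) excludes them once the rank is overparameterized by a factor quadratic in the condition number. Our loss is not convex in the kernel. We prove near-optimality at a rank that depends only logarithmically on the signal-to-noise ratio. Averaging a second-order condition over random directions is a technique from synchronization (Mei et al., 2017; McRae & Boumal, 2024). Barriers of the kind used in Theorem 4 were observed in matrix completion by Dai et al. (2011).

## 3 Function Encoders and the Best Kernel

A task is a random real function $f$ on a subset $\mathcal X$ of a Euclidean space. Its second-moment kernel is $K(x,x')=\mathbb E f(x)f(x')$. A dataset $(S,y)$ has $m\ge2$ i.i.d. inputs $S=(x_1,\dots,x_m)$, independent of $f$, and outputs
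$$y=f_S+\xi,\qquad \mathbb E[\xi\mid f,S]=0,\qquad \mathbb E[\xi\xi^\top\mid f,S]=\sigma^2I .$$
Here $f_S$ is the vector of values on $S$, and $\sigma>0$ is known. We assume $|f|\le Y$ and $|y_i|\le Y$, so that $\sigma\le Y$. Put
$$\kappa=mY^2/\sigma^2,\qquad L=\lceil\log_2\kappa\rceil .$$
Training uses $N$ independent datasets, and $\hat{\mathbb E}$ denotes the average over them.

A function encoder is a map $\phi(x)=[\psi_1(x),\dots,\psi_n(x)]^\top=U^\top z_\theta(x)$. The vector $z_\theta(x)\in\mathbb R^p$ is the last hidden layer of a ReLU network with at most $W$ inputs, units and weights in total. The output matrix $U\in\mathbb R^{p\times n}$ is unconstrained.

To test an encoder, draw a new dataset and predict $f(x_m)$ from the other $m-1$ observations:
$$\hat f(x_m)=\langle \hat c,\phi(x_m)\rangle,\qquad \hat c=\arg\min_c\sum_{i<m}(y_i-\langle c,\phi(x_i)\rangle)^2+\sigma^2\|c\|^2 .$$
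Let $e(S)=\mathbb E[(\hat f(x_m)-f(x_m))^2\mid S]$. We use the softly truncated risk
$$\mathcal R(\phi)=\mathbb E\,\tau(e(S)),\qquad \tau(e)=\frac{\sigma^2e}{\sigma^2+e}.$$
For errors well below the noise level, $\tau(e)\approx e$. The truncation keeps rare input configurations from dominating the comparison. Proposition 1 also gives a conversion to ordinary mean squared error.

The benchmark $\mathcal R^*$ is the least risk of any predictor $\sum_{i<m}a_i(S)y_i$. This class includes kernel ridge regression with every kernel and every ridge parameter. For each $S$, the least error $e^*(S)$ is attained with kernel $K$ and ridge $\sigma^2$.

### 3.1 Relative Kernel Error Controls Prediction

Let $\Phi\in\mathbb R^{m\times n}$ have rows $\phi(x_i)^\top$, and let $K_S$ be the Gram matrix of $K$. For $\lambda\ge\sigma^2$ define
$$G=\Phi\Phi^\top+\lambda I,\qquad P=G^{-1},\qquad \Sigma=K_S+\lambda I .$$
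The degrees of freedom of the encoder and of the best kernel are
$$h=\operatorname{tr}(I-\lambda P)\le\min\{n,m\},\qquad d_S=\operatorname{tr}(I-\lambda\Sigma^{-1}).$$
Write $\bar h=\mathbb Eh$ and $d_\lambda=\mathbb Ed_S$. The *effective dimension* is $d=d_{\sigma^2}$. It is at most $m$, and at most $r$ if the tasks span an $r$-dimensional space. Finally, define the relative kernel error
$$D=P^{1/2}\Sigma P^{1/2}-I,\qquad \rho=\|D\|_F,\qquad \Delta_\lambda(\phi)=\mathbb E\rho^2 .$$

**Proposition 1.** *For every encoder,*
$$\mathcal R^*=\frac{\sigma^2d}{m},\qquad \mathcal R(\phi)\le\frac{\sigma^2}{m}\bigl(d+\Delta_{\sigma^2}(\phi)\bigr).$$
*If $\mathcal R(\phi)\le(1+\varepsilon)\mathcal R^*$, then the prediction clipped to $[-Y,Y]$ has mean squared error at most $(1+10(Y/\sigma)^4\varepsilon)\,\mathbb Ee^*$.*

*Proof.* Let $M=\Sigma^{1/2}P\Sigma^{1/2}$, which has the same eigenvalues as $I+D$. Since $\lambda\Sigma^{-1}\preceq I$,
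$$F:=\lambda\operatorname{tr}(\Sigma^{-1}-2P+P\Sigma P)=\operatorname{tr}\bigl(\lambda\Sigma^{-1}(I-M)^2\bigr)\in[0,\rho^2].\tag{1}$$

Now take $\lambda=\sigma^2$, so that $\mathbb E[yy^\top\mid S]=\Sigma$. The leave-one-out identity gives $y_m-\hat f(x_m)=(Py)_m/P_{mm}$. Hence
$$\frac1{\sigma^2+e}=\frac{P_{mm}^2}{(P\Sigma P)_{mm}}\ge 2P_{mm}-(P\Sigma P)_{mm},\qquad \frac1{\sigma^2+e^*}=(\Sigma^{-1})_{mm}.$$
Use $\tau(e)=\sigma^2-\sigma^4/(\sigma^2+e)$ and exchangeability of the inputs. This gives $\mathcal R^*=\sigma^2d/m$ and $\mathcal R-\mathcal R^*\le\sigma^2\,\mathbb EF/m$.

The clipped prediction has conditional error at most $e'=\min\{e,4Y^2\}$. Since $e^*\le\min\{e,Y^2\}$,
$$e'-e^*=\frac{(\sigma^2+e')(\sigma^2+e^*)}{\sigma^4}\bigl(\tau(e')-\tau(e^*)\bigr)\le10(Y/\sigma)^4\bigl(\tau(e)-\tau(e^*)\bigr).$$
Take expectations and use $\mathcal R^*\le\mathbb Ee^*$. ∎

## 4 Learning Compact Bases

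### 4.1 The Training Objective

The ridge loss can always be lowered by enlarging the basis functions, so it needs a penalty on the basis. We minimize $\hat{\mathcal L}_\lambda=\hat{\mathbb E}\,\ell_\lambda$, where
$$\ell_\lambda(\phi;S,y)=\frac1\lambda\min_c\bigl\{\|y-\Phi c\|^2+\lambda\|c\|^2\bigr\}+\log\det\Bigl(I_n+\frac{\Phi^\top\Phi}\lambda\Bigr)-\Bigl(1-\frac{\sigma^2}\lambda\Bigr)h-\frac{m\sigma^2}\lambda .$$
The first term is the usual function encoder loss, rescaled. The third accounts for adding independent noise of variance $\lambda-\sigma^2$ to the outputs. All terms are computed from the $n\times n$ matrix that the ridge solver already factors.

With $\hat\Sigma=yy^\top+(\lambda-\sigma^2)I$, the dual form is
$$\ell_\lambda=\log\det(G/\lambda)+\operatorname{tr}(P\hat\Sigma)-m,\qquad \mathbb E[\hat\Sigma\mid S]=\Sigma.\tag{2}$$

Let $\|g\|_N^2$ be the mean of $g^2$ over all $Nm$ training inputs. An encoder is **$\zeta$-stationary** at $\lambda$ if
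$$\Bigl|\tfrac{\mathrm d}{\mathrm dt}\hat{\mathcal L}_\lambda((1+t)\phi)\big|_{t=0}\Bigr|\le\zeta,\qquad \tfrac{\mathrm d^2}{\mathrm dt^2}\hat{\mathcal L}_\lambda(\phi+tg\,\mathbf e_j)\big|_{t=0}\ge-\zeta\,\frac{\|g\|_N^2}{Y^2}\tag{3}$$
for every $j\le n$ and every linear combination $g$ of the last hidden units. The second condition changes one basis function at a time. Every local minimum satisfies (3) with $\zeta=0$.

The hidden layer is **$\zeta$-rich** if there is a square-integrable vector $w\in\mathbb R^p$, depending on the task, such that
$$\mathbb E\bigl(f(x)-\langle w,z_\theta(x)\rangle\bigr)^2\le\zeta\sigma^2/m\quad\text{for all }x\in\mathcal X.\tag{4}$$
This is our only assumption linking the network to the tasks. It places no bound on the size of $w$ or on the conditioning of the hidden units. It holds throughout training if, for example, a block of hidden units satisfying (4) is kept frozen.

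### 4.2 Annealed Progressive Training

Training starts at a ridge value so large that the zero basis is adequate. Each stage halves the ridge parameter and records how much the loss rises. The rise estimates the effective dimension at the new ridge value, and it sets the new basis size. Earlier basis functions remain trainable, unlike in the progressive method of Low et al. (2025).

> **Algorithm 1: Annealed Progressive Training**
>
> **Require:** datasets, initial size $n_0$, growth factor $\beta$, tolerance $\zeta$
>
> 1. Set $\lambda_0=2^L\sigma^2$. Let $\phi_0$ have $n_0$ basis functions and $U=0$.
> 2. **For** $i=1,\dots,L$:
>    - Set $\lambda_i=\lambda_{i-1}/2$ and $\gamma_i=\hat{\mathcal L}_{\lambda_i}(\phi_{i-1})-\hat{\mathcal L}_{\lambda_{i-1}}(\phi_{i-1})$.
>    - Append zero basis functions to reach size $n_i=\max\{n_{i-1},\lceil\beta(1+\gamma_i)\rceil\}$.
>    - From this encoder, find any $\phi_i$ that is $\zeta$-stationary at $\lambda_i$ and has no larger loss $\hat{\mathcal L}_{\lambda_i}$.
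> 3. **Return** $\phi_L$.

## 5 Guarantees for the Trained Basis

Below, $C_0$ and $C_1$ are sufficiently large absolute constants, chosen in that order. For $\zeta,\delta\in(0,1/2]$ we require
$$N\ge C_0\,\kappa^4\zeta^{-2}\bigl((m+W)^5+\log(1/\delta)\bigr).\tag{5}$$
We have not optimized this polynomial or the constants.

### 5.1 Stationary Points

**Theorem 1.** *Assume (5). With probability at least $1-\delta$, the following holds simultaneously for all $\lambda\ge\sigma^2$ and all $n\ge C_0L$. Let $\phi$ be an encoder with $n$ basis functions that is $\zeta$-stationary at $\lambda$ and has a $\zeta$-rich hidden layer. If*
$$1+d_\lambda+\bar h\le n/112,\tag{6}$$
*then*
$$\Delta_\lambda(\phi)\le C_0\Bigl(\frac{(1+d_\lambda)^2}{n}+\zeta\Bigr).$$

The proof is in Appendix A.1. For $\lambda=\sigma^2$ and $d\ge1$, Proposition 1 turns the conclusion into
$$\mathcal R(\phi)\le\bigl(1+O(d/n+\zeta/d)\bigr)\mathcal R^* .$$

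Condition (6) can be certified from the training data. On the same event, $\bar h\le\hat{\mathbb E}h+\zeta$ and $d_\lambda\le-\lambda\,\partial_\lambda\hat{\mathcal L}_\lambda(\phi)+\zeta$. The condition is automatic when $n\ge112(2m+1)$. For compact encoders with $n\ll m$, the training schedule has to enforce it.

### 5.2 The End-to-End Guarantee

**Theorem 2.** *Let $\varepsilon\in(0,1]$. Run Algorithm 1 with*
$$\beta=C_1\max\{1/\varepsilon,\sqrt L\},\qquad \zeta=1/\beta,\qquad n_0=\lceil C_1L\rceil,$$
*and assume (5). With probability at least $1-\delta$, every run whose hidden layer is $\zeta$-rich at the end of each stage satisfies*
$$\mathcal R(\phi_L)\le\frac{\sigma^2}m\bigl(d+\varepsilon(1+d)\bigr),\qquad n_L\le\max\{n_0,\;7\beta(1+d)\}.$$
*In particular, if $d\ge1$, then*
$$\mathcal R(\phi_L)\le(1+2\varepsilon)\,\mathcal R^*\qquad\text{and}\qquad n_L=O\bigl(d/\varepsilon+d\sqrt L+L\bigr).$$

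The proof is in Appendix A.2. The algorithm knows neither $K$ nor $d$. The size bound does not involve the network width, and it involves $m$ and $\sigma$ only through $d$ and the logarithm $L$. Noiseless tasks are covered by adding random signs $\pm\sigma$ to the training outputs, for any chosen $\sigma$. Omitting that noise at test time only lowers the error.

The optimization step can be carried out efficiently.

**Proposition 2.** *If the hidden layer is frozen, Algorithm 1 can be implemented with a number of real operations polynomial in $N,m,W,\kappa,n_0,\beta$ and $1/\zeta$.*

The proof is in Appendix A.3.

## 6 Lower Bounds

### 6.1 The Basis Size Is Necessary

**Theorem 3.** *Let $n\ge1$, $m\ge32n+1$ and $\alpha\in(0,1]$. There are input and task distributions with $Y\le2\sigma$ and $\alpha n\le d\le5\alpha n$ such that every encoder with at most $n$ basis functions satisfies*
$$\mathcal R(\phi)\ge\Bigl(1+\frac d{150\,n}\Bigr)\mathcal R^* .$$
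*This remains true with any ridge parameter at test time.*

The proof is in Appendix B.1. Thus order $d/\varepsilon$ basis functions are needed in the worst case, even with full knowledge of the distributions and unlimited computation.

### 6.2 The Schedule Cannot Be Omitted

**Theorem 4.** *Let $n\ge2$, $m\ge n\log(2n)$ and $\sigma^2\le(10m)^{-4}e^{-3m/n}$. Let the inputs be uniform on $n+1$ points, with a one-hot hidden layer. Let the task be the constant $1$ or $-1$, and let the noise consist of independent random signs $\pm\sigma$. Then the population loss $\mathbb E\ell_{\sigma^2}$ over encoders with $n$ basis functions has a local minimum $\phi$ with*
$$\mathcal R(\phi)\ge\frac m{2(n+1)}\,\mathcal R^* .$$

The proof is in Appendix B.2. For example, take $m=\lceil n^{3/2}\rceil$ with $n$ large, and the largest permitted $\sigma$. Then $d\le1$ and $L=O(\sqrt n)$, so $n$ far exceeds the size that Theorem 2 needs for any fixed accuracy. Even so, a local minimum loses a factor of order $\sqrt n$. Training a generously overparameterized encoder at a single ridge value therefore carries no such guarantee.

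## 7 Conclusion & Future Work

A function encoder trained by local optimization can match the best kernel method. The basis size it needs is governed by the effective dimension, and the response of the training loss to the ridge parameter reveals that dimension. This gives a basis selection rule with a proved risk guarantee and a nearly matching lower bound.

Several questions remain. We assume that the hidden layer is rich, and do not prove that training makes it so. We treat scalar outputs with inputs independent of the task, which excludes data collected along task-dependent trajectories. The proof uses the log-determinant penalty, and we do not know whether held-out squared loss admits the same guarantee. It is also open whether the term $d\sqrt L$ is needed, and how far (5) can be reduced.

## 8 Reproducibility Statement

The paper contains no experiments. The appendix gives complete proofs. They rely on standard bounds for self-bounding functions and for classes of finite pseudo-dimension, which are stated where they are used.

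## References

- M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.
- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. ICML, 2017.
- F. Bach. Sharp analysis of low-rank kernel matrix approximations. COLT, 2013.
- L. Bertinetto, J. Henriques, P. Torr, and A. Vedaldi. Meta-learning with differentiable closed-form solvers. ICLR, 2019.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
- J. Chen and X. Li. Model-free nonconvex matrix completion: Local minima analysis and applications in memory-efficient kernel PCA. JMLR, 2019.
- L. Collins, A. Mokhtari, S. Oh, and S. Shakkottai. MAML and ANIL provably learn representations. ICML, 2022.
- W. Dai, O. Milenkovic, and E. Kerman. Subspace evolution and transfer (SET) for low-rank matrix completion. IEEE Trans. Signal Processing, 2011.
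- L. Defilippis, B. Loureiro, and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699, 2024.
- S. Du, W. Hu, S. Kakade, J. Lee, and Q. Lei. Few-shot learning via learning the representation, provably. ICLR, 2021.
- R. Ge, J. Lee, and T. Ma. Matrix completion has no spurious local minimum. NeurIPS, 2016.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
- T. Ingebrand, A. Thorpe, and U. Topcu. Function encoders: A principled approach to transfer learning in Hilbert spaces. ICML, 2025.
- A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, and F. Gabriel. Implicit regularization of random feature models. ICML, 2020.
- G. James, T. Hastie, and C. Sugar. Principal component models for sparse functional data. Biometrika, 2000.
- Y. Li, P. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. J. Computer and System Sciences, 2001.
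- S. A. Low, Q. Rommel, K. Miller, A. Thorpe, and U. Topcu. Function spaces without kernels: Learning compact Hilbert space representations. arXiv:2509.20605, 2025.
- A. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. SIAM J. Optimization, 2024.
- S. Mei, T. Misiakiewicz, A. Montanari, and R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT, 2017.
- K. Mohan and M. Fazel. Iterative reweighted algorithms for matrix rank minimization. JMLR, 2012.
- M. Patacchiola, J. Turner, E. Crowley, M. O'Boyle, and A. Storkey. Bayesian meta-learning for the few-shot setting via deep kernels. NeurIPS, 2020.
- A. Rudi and L. Rosasco. Generalization properties of learning with random features. NeurIPS, 2017.
- M. Tipping and C. Bishop. Probabilistic principal component analysis. J. Royal Statistical Society B, 1999.
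- N. Tripuraneni, C. Jin, and M. Jordan. Provable meta-learning of linear representations. ICML, 2021.
- S. Verdú. Mismatched estimation and relative entropy. IEEE Trans. Information Theory, 2010.
- P. Wang, P. Chen, R. Jiang, and L. Balzano. On the benign optimization landscape and geometry of heteroscedastic probabilistic PCA. arXiv:2606.27189, 2026.
- O. Yüksel, E. Boursier, and N. Flammarion. First-order ANIL provably learns representations despite overparametrization. ICLR, 2024.
- R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.

## Appendix A: Training Guarantees

### A.1 Proof of Theorem 1

We first establish five lemmas. Throughout, write
$$H=I-\lambda P=P^{1/2}\Phi\Phi^\top P^{1/2},\qquad A=P^{1/2}K_SP^{1/2},\qquad J=\operatorname{tr}D-\log\det(I+D).$$
Then $D=A-H$, $0\preceq H\preceq I$, $\operatorname{tr}H=h$ and $J\ge0$. Also put $q=1+d_S$ and $s=q+h$, with means $\bar q$ and $\bar s$.

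**Lemma 5.** *For every $S$ and every encoder:*

1. $\operatorname{tr}A\le d_S+\sqrt{d_S}\,\rho$ *and* $\operatorname{tr}(A(I+D))\le2d_S+2\rho^2$.
2. $h\le d_S+\sqrt{n\min\{\rho^2,2J\}}$.
3. $\rho^2\le2\kappa^2$ *and* $s\le3\kappa$.
4. *Replacing $\lambda$ by $\lambda'\in[\lambda/2,\lambda]$ multiplies $\rho$ by at most $2$, and multiplies $d_S$ by a factor in $[1,2]$.*

*Proof.* (1) Let $H^*=I-\lambda\Sigma^{-1}$. Then $0\preceq H^*\preceq I$, $\operatorname{tr}H^*=d_S$ and $K_S=\Sigma^{1/2}H^*\Sigma^{1/2}$. Hence $\operatorname{tr}A=\operatorname{tr}(H^*M)$ and $\operatorname{tr}(A(I+D))=\operatorname{tr}(H^*M^2)$. Now use $\|M-I\|_F=\rho$, $\|H^*\|_F\le\sqrt{d_S}$ and $M^2\preceq2I+2(M-I)^2$.

(2) We have $h-d_S=\operatorname{tr}(\lambda\Sigma^{-1}(I-M))$. This is at most the sum of the absolute values of the negative eigenvalues of $D$. There are at most $n$ of them, since $A\succeq0$ and $\operatorname{rank}H\le n$. Their squares sum to at most $\rho^2$. They also sum to at most $2J$, since $x-\log(1+x)\ge x^2/2$ on $(-1,0]$. Apply Cauchy–Schwarz.

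(3) We have $\rho^2\le\|A\|_F^2+\|H\|_F^2\le\kappa^2+m$ and $s\le1+2m$, while $2\le m\le\kappa$.

(4) The new error matrix is $VDV^\top$ with $V=G_{\lambda'}^{-1/2}G_\lambda^{1/2}$, and $\|V\|_{\rm op}^2\le2$. The claim for $d_S$ holds eigenvalue by eigenvalue. ∎

Suppose now that $w$ satisfies (4), and put $\tilde f=\langle w,z_\theta\rangle$. Let $\mathbb E_w$ average over a fresh task, with the dataset and the encoder held fixed. Define
$$u=P^{1/2}\tilde f_S,\qquad B=\mathbb E_wuu^\top,\qquad b=\operatorname{tr}B,\qquad Q=bH+hB+HB+BH .$$
With $\hat D=P^{1/2}\hat\Sigma P^{1/2}-I$, set
$$\hat T=-\operatorname{tr}\bigl((B-H)\hat D\bigr)+\frac1n\operatorname{tr}\bigl(Q(\hat D+\tfrac12I)\bigr).$$
Its conditional mean $T=\mathbb E[\hat T\mid S]$ is the same expression with $D$ in place of $\hat D$.

**Lemma 6.** *We have $0\preceq Q\preceq2(bH+hB)$. If $\phi$ is $\zeta$-stationary, then $\hat{\mathbb E}\hat T\ge-3\zeta$.*

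*Proof.* By (2), replacing $G$ by $G^{1/2}(I+X)G^{1/2}$ changes $\ell_\lambda$ by
$$\log\det(I+X)+\operatorname{tr}\bigl(((I+X)^{-1}-I)(I+\hat D)\bigr)=-\operatorname{tr}(X\hat D)+\operatorname{tr}\bigl(X^2(\hat D+\tfrac12I)\bigr)+O(\|X\|^3).\tag{7}$$
The encoder $(1+t)\phi$ corresponds to $X=(2t+t^2)H$. The first derivative of the loss in this direction is therefore $-2\operatorname{tr}(H\hat D)$.

Let $a_j=P^{1/2}\Phi\mathbf e_j$, so that $\sum_ja_ja_j^\top=H$. The encoder $\phi+t\tilde f\mathbf e_j$ corresponds to $X=tE_j+t^2uu^\top$, where $E_j=a_ju^\top+ua_j^\top$. We have
$$E_j^2=\|u\|^2a_ja_j^\top+\|a_j\|^2uu^\top+a_ja_j^\top uu^\top+uu^\top a_ja_j^\top .$$
Thus $\sum_j\mathbb E_wE_j^2=Q$. The bounds on $Q$ follow from $0\preceq(Z+Z^\top)^2\preceq2(ZZ^\top+Z^\top Z)$ with $Z=a_ju^\top$.

Substituting into (7) gives
$$\hat T=\frac1{2n}\sum_{j=1}^n\mathbb E_w\,\tfrac{\mathrm d^2}{\mathrm dt^2}\ell_\lambda(\phi+t\tilde f\mathbf e_j)\big|_{t=0}-\frac12\,\tfrac{\mathrm d}{\mathrm dt}\ell_\lambda((1+t)\phi)\big|_{t=0}.$$
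By (4), $\mathbb E_w\|\tilde f\|_N^2\le4Y^2$. Averaging over the datasets and applying (3) gives $\hat{\mathbb E}\hat T\ge-2\zeta-\zeta/2$. ∎

The next inequality is the core of the argument. It involves neither $m$ nor any condition number.

**Lemma 7.** *For every $S$,*
$$T\le-\Bigl(\frac12-\frac{14s}n\Bigr)\rho^2+\frac{16qh}n+117\zeta .$$

*Proof.* Let $v=P^{1/2}f_S$ for the fresh task, and put $r=v-u$ and $R=\mathbb E_wrr^\top$. Then $\mathbb E_wvv^\top=A$ and $B\preceq2A+2R$. By (4), $\operatorname{tr}R\le\zeta\le1$.

*The first term of $T$.* By Cauchy–Schwarz, each coordinate $r_i$ satisfies $\|\mathbb E_wvr_i\|^2\le\|A\|_{\rm op}\,\mathbb E_wr_i^2$. Also $\|A\|_{\rm op}\le1+\rho$. Since $B-A=R-\mathbb E_wvr^\top-\mathbb E_wrv^\top$,
$$\|B-A\|_F\le\zeta+2\sqrt{(1+\rho)\zeta}\le3\sqrt\zeta+2\sqrt{\rho\zeta}.$$
Young's inequality gives $3\rho\sqrt\zeta\le\rho^2/4+9\zeta$ and $2\rho^{3/2}\sqrt\zeta\le\rho^2/4+108\zeta^2$. Hence
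$$\operatorname{tr}((B-H)D)=\rho^2+\operatorname{tr}((B-A)D)\ge\rho^2/2-117\zeta .$$

*The second term of $T$.* Since $I+D\succ0$, Lemma 6 gives
$$\operatorname{tr}\bigl(Q(D+\tfrac12I)\bigr)\le\operatorname{tr}(Q(I+D))\le2b\operatorname{tr}(H(I+D))+2h\operatorname{tr}(B(I+D)).$$
By Lemma 5(1), $b\le2(q+\sqrt q\rho)$. Also $\operatorname{tr}(H(I+D))\le h+\sqrt h\rho$. Using $\sqrt q+\sqrt h\le\sqrt{2s}$ and $\sqrt{qh}\le s/2$, we obtain
$$2b\operatorname{tr}(H(I+D))\le4\bigl(qh+\sqrt{2qhs}\,\rho+s\rho^2/2\bigr)\le8qh+4s\rho^2 .$$
Lemma 5(1) also gives
$$\operatorname{tr}(B(I+D))\le4d_S+4\rho^2+2(1+\rho)\le4q+5\rho^2 .$$
Therefore $\operatorname{tr}(Q(D+\frac12I))\le16qh+14s\rho^2$, which completes the proof. ∎

**Lemma 8.** *We have $\mathbb E[qh]\le2\bar q\bar s$. If $\bar s\le n/112$, then $\Pr(s>n/56)\le e^{-n/600}$.*

*Proof.* A nonnegative function $Z$ of independent variables $x_1,\dots,x_m$ is *self-bounding* if there are functions $Z_i$, not depending on $x_i$, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Such a function satisfies
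$$\operatorname{Var}Z\le\mathbb EZ,\qquad \Pr(Z\ge\mathbb EZ+t)\le\exp\Bigl(-\frac{t^2}{2\mathbb EZ+2t/3}\Bigr)$$
(Boucheron et al., 2013, Corollary 3.7 and Theorem 6.12).

Let $h_i$ be $h$ computed without $x_i$. Put $\varphi=\phi(x_i)$ and $V=\lambda I+\sum_{l\ne i}\phi(x_l)\phi(x_l)^\top$. The Sherman–Morrison formula gives
$$0\le h-h_i=\frac{\lambda\varphi^\top V^{-2}\varphi}{1+\varphi^\top V^{-1}\varphi}\le\frac{\varphi^\top V^{-1}\varphi}{1+\varphi^\top V^{-1}\varphi}=H_{ii}\le1 .$$
So $h$ is self-bounding. The same calculation applies to $d_S$, because $K_S$ is a Gram matrix. It follows that $s/2$ is self-bounding as well.

The variance bound gives $\mathbb E[qh]\le\bar q\bar h+\sqrt{d_\lambda\bar h}\le2\bar q\bar s$. The tail bound with $Z=s/2$ and $t=n/224$ gives probability at most $e^{-3t/8}\le e^{-n/600}$. ∎

Two further statistics are needed:
$$\nu=\operatorname{tr}\bigl(P(\hat\Sigma-\Sigma)\bigr),\qquad \omega=-\lambda\,\partial_\lambda\ell_\lambda=m-2\lambda\operatorname{tr}P+\lambda\operatorname{tr}(P\hat\Sigma P).$$
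Here $\mathbb E[\omega\mid S]=d_S+F$, so (1) gives
$$\mathbb E\nu=0,\qquad d_\lambda\le\mathbb E\omega\le d_\lambda+\Delta_\lambda(\phi).\tag{8}$$

**Lemma 9.** *Assume (5). With probability at least $1-\delta$, each of $h,d_S,\nu,\omega,\hat T$ has empirical mean within $\zeta$ of its expectation. This holds simultaneously for all $n$, all $\lambda\ge\sigma^2$ and all encoders, and, in the case of $\hat T$, for all $w$ satisfying (4).*

*Proof.* The first four statistics are bounded in absolute value by $3\kappa$. For the last, $\|\hat D\|_{\rm op}\le\kappa$, $b\le3\kappa$ and $\operatorname{tr}Q\le4bh\le4bn$. Hence $|\hat T|\le20\kappa^2$.

Regard each statistic as a function of $(S,y,K_S)$ with parameters $(\theta,\,UU^\top,\,\mathbb Eww^\top,\,\lambda,\,1/n)$. There are $O(W^2)$ real parameters, whatever the value of $n$. All matrix square roots cancel inside the traces. Each statistic can therefore be computed with $O((m+W)^3)$ arithmetic operations and comparisons.

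A binary class with $k$ real parameters that is computed by $t$ such operations has VC dimension at most $4k(t+2)$ (Goldberg & Jerrum, 1995; Anthony & Bartlett, 1999, Theorem 8.4). Thus each of our five classes has pseudo-dimension $O((m+W)^5)$.

For a $[0,1]$-valued class of pseudo-dimension $V$, a sample of size $O(\eta^{-2}(V+\log(1/\delta)))$ gives uniform deviation at most $\eta$ with probability $1-\delta$ (Li et al., 2001). Apply this with $\eta=\zeta/(40\kappa^2)$ and take a union bound. The suprema are measurable because the statistics are continuous in the parameters. ∎

*Proof of Theorem 1.* Work on the event of Lemma 9, and write $\Delta=\Delta_\lambda(\phi)$. Lemma 6 gives $\mathbb ET\ge-4\zeta$. Condition (6) says that $\bar s\le n/112$.

When $s\le n/56$, the coefficient of $\rho^2$ in Lemma 7 is at most $-1/4$. On the complementary event we use $14s\rho^2\le84\kappa^3$, from Lemma 5(3). Lemmas 7 and 8 then give
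$$-4\zeta\le-\frac\Delta4+\frac{32\bar q\bar s+84\kappa^3e^{-n/600}}n+117\zeta .$$
Since $n\ge C_0L$, we have $84\kappa^3e^{-n/600}\le1\le\bar q\bar s$. Therefore
$$\Delta\le132\,\bar q\bar s/n+484\zeta .$$
Lemma 5(2) and Jensen's inequality give $\bar s\le2\bar q+\sqrt{n\Delta}$. Substitute this bound and use $132\bar q\sqrt{\Delta/n}\le\Delta/2+132^2\bar q^2/(2n)$. The result is $\Delta\le18000\,\bar q^2/n+968\zeta$, as required. ∎

### A.2 Proof of Theorem 2

Work on the event of Lemma 9, on which Theorem 1 holds. Put
$$\varepsilon'=C_1/\beta=\min\{\varepsilon,L^{-1/2}\},\qquad q_i=1+d_{\lambda_i},\qquad \Delta_i=\Delta_{\lambda_i}(\phi_i).$$
The sequence $q_i$ is nondecreasing. We track the excess training loss
$$\Psi_\lambda(\phi)=\hat{\mathcal L}_\lambda(\phi)-\hat{\mathbb E}\log\det(\Sigma/\lambda)=\hat{\mathbb E}[J+\nu].$$
By (8) and Lemma 9,
$$-\lambda\,\partial_\lambda\Psi_\lambda(\phi)=\hat{\mathbb E}[\omega-d_S]\le\Delta_\lambda(\phi)+2\zeta.\tag{9}$$

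At initialization, $D=K_S/\lambda_0$ is positive semidefinite with trace at most $1$. Hence $\rho\le1$ and $J\le1/2$. This gives $\Delta_0\le1$ and $\Psi_{\lambda_0}(\phi_0)\le1$.

We prove by induction that $\Delta_i\le\varepsilon'q_i$ for $1\le i\le L$. Fix $i$, and assume the claim for all earlier stages.

*Step 1: the basis has the right size.* We have
$$\gamma_i=\int_{\lambda_i}^{2\lambda_i}\hat{\mathbb E}\,\omega\;\frac{\mathrm d\lambda}\lambda,$$
with $\omega$ evaluated at $\phi_{i-1}$. By (8), Lemma 5(4) and Lemma 9, throughout this interval
$$d_{\lambda_i}/2-\zeta\le\hat{\mathbb E}\omega\le d_{\lambda_i}+4\Delta_{i-1}+\zeta .$$
Since $\Delta_{i-1}\le q_i$ and $\zeta\le1/2$, it follows that $q_i/3\le1+\gamma_i\le6q_i$. Thus
$$\beta q_i/3\le n_i\le\max\{n_{i-1},7\beta q_i\}.\tag{10}$$

*Step 2: the excess loss stays small.* By (9) and Lemma 5(4), the halving at stage $l$ raises $\Psi$ by at most
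$$(4\Delta_{l-1}+2\zeta)\log2\le3\Delta_{l-1}+2\zeta .$$
Appending zero basis functions leaves $\Psi$ unchanged, and the optimizer does not increase it. Sum over $l\le i$, using $\zeta\le\varepsilon'$ and $L\varepsilon'\le1/\varepsilon'$:
$$\Psi_{\lambda_i}(\phi_i)\le1+3+3L\varepsilon'q_i+2L\zeta\le9q_i/\varepsilon' .$$
By Lemma 9 and (10), the encoder $\phi_i$ therefore satisfies $\hat{\mathbb E}J\le10q_i/\varepsilon'\le30n_i/C_1$.

*Step 3: small excess loss leaves spare degrees of freedom.* Lemma 5(2), Jensen's inequality and Lemma 9 give
$$\bar h\le d_{\lambda_i}+2\zeta+\sqrt{2n_i\hat{\mathbb E}J}\le q_i+n_i\sqrt{60/C_1}.$$
By (10), $q_i\le3n_i/C_1$. For $C_1$ large enough,
$$1+d_{\lambda_i}+\bar h\le n_i\bigl(6/C_1+\sqrt{60/C_1}\bigr)\le n_i/112 .$$

*Step 4: apply Theorem 1.* Take $C_1\ge4C_0$, so that $n_i\ge n_0\ge C_0L$. Theorem 1 and (10) give
$$\Delta_i\le C_0(q_i^2/n_i+\zeta)\le4C_0q_i/\beta\le\varepsilon'q_i .$$
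This completes the induction.

Finally, $\lambda_L=\sigma^2$ and $q_L=1+d$. Proposition 1 gives the risk bound, and (10) gives the size bound. ∎

### A.3 Proof of Proposition 2

We show that any violation of (3) yields a step with an inverse-polynomial decrease of the loss. Below, $C$ is an absolute constant. The derivative bounds follow by expanding the left side of (7). They hold at every encoder, because $\|a_j\|\le1$ and $\|I+\hat D\|_{\rm op}\le2\kappa$ everywhere.

Along the path $e^t\phi$ we have $X=(e^{2t}-1)H$. The second derivative of the loss is thus bounded in absolute value by $M_2=Cm\kappa$. If the first condition in (3) fails, one of the steps $t=\pm\zeta/M_2$ lowers the loss by at least $\zeta^2/(2M_2)$.

For each $j$, the second condition in (3) says that an explicit quadratic form on $\mathbb R^p$ is positive semidefinite. Symmetric Gaussian elimination either verifies this or returns a violating $g$. Such a $g$ has $\|g\|_N>0$, and we normalize it to $\|g\|_N=Y$.

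On every dataset we then have $\|P^{1/2}g_S\|^2\le N\kappa$. The third derivative of the loss along $\phi+tg\mathbf e_j$ is therefore bounded in absolute value by $M_3=C\kappa(N\kappa)^{3/2}$. One of the steps $t=\pm\zeta/M_3$ lowers the loss by at least $\zeta^3/(3M_3^2)$.

The loss starts at most at $1$ and is never below $-m$. Since $|\omega|\le3\kappa$, each halving raises it by at most $3\kappa$. The total number of steps is therefore polynomial. So is the cost of a step, since $n\le\max\{n_0,\lceil\beta(1+3\kappa)\rceil\}$. ∎

## Appendix B: Lower Bounds

### B.1 Proof of Theorem 3

Let the inputs be uniform on $4n$ points. Let the values $f(x)$ be independent random signs $\pm\sqrt v$, where
$$v=\frac{4n\alpha\sigma^2}{m-1}\le\frac{\sigma^2}8 .$$
Let the noise consist of independent random signs $\pm\sigma$. Condition on the first $m-1$ inputs, and let $N_x$ count the occurrences of $x$ among them. Its mean is $\bar N=(m-1)/(4n)\ge8$, and $\bar Nv=\alpha\sigma^2$.

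The best linear prediction $\hat f^*(x)$ has error $e^*(x)=v\sigma^2/(\sigma^2+N_xv)$. Jensen's inequality gives $v/2\le\mathbb Ee^*\le v$. Also $\frac89e^*\le\tau(e^*)\le e^*$. Since $d=m\mathcal R^*/\sigma^2$, we obtain $\alpha n\le d\le5\alpha n$.

Call $x$ *well sampled* if $N_x\ge\bar N/2$. By Chebyshev's inequality, the expected number of such points is at least $2n$. View predictions as elements of the $L^2$ space of the task and the noise. The variables $\hat f^*(x)$ are mutually orthogonal, and for well-sampled $x$,
$$\|\hat f^*(x)\|^2=v-e^*(x)\ge v\alpha/3 .$$

All predictions $\hat f(x)$ of an encoder lie in the span of its at most $n$ fitted coefficients. Let $\Pi$ project onto this span, and put $u_x=\hat f^*(x)/\|\hat f^*(x)\|$. The optimal residual is orthogonal to every linear prediction. So for well-sampled $x$,
$$e(x)-e^*(x)=\|\hat f(x)-\hat f^*(x)\|^2\ge\frac{v\alpha}3\bigl(1-\|\Pi u_x\|^2\bigr).$$
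The right side is at most $v$. The function $\tau$ is increasing, with $\tau'\ge1/2$ on $[0,2v]$. Therefore
$$\tau(e(x))-\tau(e^*(x))\ge\frac{v\alpha}6\bigl(1-\|\Pi u_x\|^2\bigr).$$
At all other points the left side is nonnegative. Bessel's inequality gives $\sum_x\|\Pi u_x\|^2\le n$. Averaging over the query point and the other inputs,
$$\mathcal R(\phi)-\mathcal R^*\ge\frac1{4n}\cdot\frac{v\alpha}6\,(2n-n)=\frac{n\alpha^2\sigma^2}{6(m-1)}\ge\frac{\sigma^2}m\cdot\frac{d^2}{150n}.\qquad∎$$

### B.2 Proof of Theorem 4

With a one-hot hidden layer, $U\in\mathbb R^{(n+1)\times n}$ is the table of values of the basis. Put $\lambda=\sigma^2$. By (2), the scaled population loss is
$$\Lambda(U):=\lambda\,\mathbb E\ell_\lambda=\mathbb E\min_c\bigl\{\|\mathbf 1-\Phi c\|^2+\lambda\|c\|^2\bigr\}+\lambda\,\mathbb E\bigl[\log\det(G/\lambda)-h\bigr].$$
The second term is nonnegative and tends to infinity with $\|U\|$.

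Let $\Omega$ be the open set of rank-$n$ matrices whose left kernel contains a strictly positive vector. We show that $\Lambda$ has a local minimum in $\Omega$, and that every encoder in $\Omega$ predicts poorly.

Let $N_x$ count the occurrences of $x$ in $S$. Let $\mathcal A$ be the event that all $n+1$ points occur. For a probability vector $u$ on these points, define
$$\Gamma(u)=\mathbb E\Bigl[\mathbf 1_{\mathcal A}\Bigl(\sum_xu_x^2/N_x\Bigr)^{-1}\Bigr].$$
This function is continuous, and it is at most $m$ by Cauchy–Schwarz. Let $u^*$ attain its minimum $\Gamma_0$. Let $p_0$ be the probability that $S$ misses one specified point and no other. Then
$$p_0\ge(1+1/n)^{-m}\bigl(1-ne^{-m/n}\bigr)\ge\tfrac12e^{-m/n},\qquad\text{so}\qquad \lambda\le\frac{p_0^3}{1000\,m^4}.$$

Suppose $u^\top U=0$ and $S$ contains the support of $u$. The vector $(u_{x_i}/N_{x_i})_{i\le m}$ is then orthogonal to the range of $\Phi$, and its entries sum to $1$. Hence
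$$\min_c\|\mathbf 1-\Phi c\|^2\ge\Bigl(\sum_{x:\,u_x>0}u_x^2/N_x\Bigr)^{-1}\ge1.\tag{11}$$
If $U$ has rank $n$ and $\mathcal A$ holds, the first inequality is an equality. Indeed, the range of $\Phi$ then has codimension one among the vectors that are constant on repeated inputs.

*The loss on the boundary.* Every $U\in\partial\Omega$ has a probability vector in its left kernel, by taking limits. This vector can be chosen to have a zero coordinate. If the kernel is one-dimensional, this holds because $U\notin\Omega$. Otherwise, move within the kernel until a coordinate vanishes.

Apply (11) on $\mathcal A$, and also on the event that $S$ misses exactly that coordinate. This gives
$$\Lambda\ge\Gamma_0+p_0\quad\text{on }\partial\Omega .$$

*A better interior point.* Let $\eta=p_0/(8m)$ and $u=(1-\eta)u^*+\eta\mathbf 1/(n+1)$. Then
$$\Gamma(u)\le(1-\eta)^{-2}\Gamma_0\le\Gamma_0+p_0/2 .$$
Let $U_1\in\Omega$ have orthonormal columns spanning $u^\perp$.

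On $\mathcal A$, the least-squares coefficients attain equality in the first inequality of (11), and $\|c\|^2\le\|\Phi c\|^2\le m$. Off $\mathcal A$, choose a missing point $x_0$. Take $U_1c$ equal to $1-1/u_{x_0}$ at $x_0$ and equal to $1$ elsewhere. This vector lies in $u^\perp$ and fits $\mathbf 1$ exactly on $S$. In both cases $\|c\|^2\le2(m/\eta)^2$.

Also $\log\det(G/\lambda)\le n\log(1+m/\lambda)\le m^{3/2}/\sqrt\lambda$. Therefore
$$\Lambda(U_1)\le\Gamma_0+\frac{p_0}2+\frac{128\lambda m^4}{p_0^2}+m^{3/2}\sqrt\lambda<\Gamma_0+p_0 .$$
Since $\Lambda$ is continuous and coercive, it attains its minimum over the closure of $\Omega$. The minimizer cannot lie on the boundary, so it is a local minimum inside $\Omega$.

*Its risk.* Let $u$ be the positive probability vector in the left kernel of this minimizer. Every prediction satisfies $\sum_xu_x\hat f(x)=0$, whereas $\sum_xu_xf(x)=\pm1$. By Jensen's inequality, $\sum_xu_xe(x)\ge1$ for every choice of the first $m-1$ inputs. Hence some query point has $e(x)\ge1$, and
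$$\mathcal R(\phi)\ge\frac{\tau(1)}{n+1}\ge\frac{\sigma^2}{2(n+1)} .$$
The tasks span one dimension, so $d\le1$ and $\mathcal R^*\le\sigma^2/m$. ∎
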